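# A Short Proof of the Sampling Theorem for Manifolds with Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random points must be drawn from a manifold before the balls around them have its topology? Niyogi, Smale and Weinberger (2008) gave an explicit sufficient number for closed submanifolds of Euclidean space, and Wang and Wang (2018) stated one for manifolds with boundary. We give a short proof of the latter theorem, with the same hypotheses, range of radii and sample size. One volume estimate handles all points of the manifold, and Markov's inequality replaces covering and packing numbers. The proof also avoids a mismatch of radii in the original argument. The only geometric results we quote are Federer's basic facts on reach.

## 1. Introduction

A standard way to estimate the shape of a manifold $\mathcal M\subseteq\mathbb R^N$ from a finite sample $\overline x$ is to form the *offset* $U=\bigcup_{x\in\overline x}B_\epsilon(x)$. For closed manifolds, Niyogi, Smale and Weinberger [6] showed that $U$ deformation retracts to $\mathcal M$ with high probability, once $\epsilon$ is small and the sample exceeds an explicit size. Wang and Wang [10, Theorem 3.1] extended this statement to manifolds with boundary. Their theorem is the subject of this paper. All numbering in [10], and all our comments on it, refer to the arXiv version.

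The argument in [10] has a deterministic half and a probabilistic half. The first shows that an $\epsilon/2$-dense sample suffices, using four lemmas and three results from [6]. Attali et al. [2, Theorem 3] have since found a short replacement, which asks only that $U$ contain a thin neighborhood of $\mathcal M$. The second half uses three volume lemmas, followed by the covering and packing lemmas of [6]. The shortest earlier route we know combines [2] with this second half.

As written, that route does not reach the stated sample size $\beta(\epsilon)\big(\ln\beta(\epsilon/2)+\ln(1/\gamma)\big)$. In [10], $1/\beta(x)$ is proved to be a lower bound for the mass of a ball of radius $x$. The last step there therefore puts a sample point in each ball of an $\epsilon$-cover. This gives $2\epsilon$-density, whereas $\epsilon/2$-density is needed. With the radii chosen as in [6], the argument gives the threshold

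$$\beta(\epsilon/4)\big(\ln\beta(\epsilon/8)+\ln(1/\gamma)\big),\tag{1.1}$$

which in dimension $k$ is about $4^k$ times larger.

We replace the probabilistic half by a first-moment argument. To each $q\in\mathcal M$ we attach a test ball of mass at least $1/\beta(\epsilon)$. If $U$ misses a single point near $\mathcal M$, then the points $q$ whose test balls contain no sample form a set of mass at least $1/\beta(\epsilon/2)$. The expected mass of that set is at most $e^{-n/\beta(\epsilon)}$, and Markov's inequality gives exactly the stated sample size.

Several ingredients come from earlier work. Theorem 3.2 and its proof are a noise-free special case of [2, Theorem 3], included to keep the paper self-contained. Bounding volume by projecting to a tangent space is the method of [6]. Fitting an intersection of two balls inside the projection is the idea of [10, Lemma 4.6], where the center lies on the boundary; see also [1, Lemmas A.6 and A.7]. Computing the expected measure of a random set by Fubini's theorem goes back to Robbins [8], and deducing a covering from a small uncovered volume is familiar from Rogers [9]. Asymptotic results on manifolds with boundary appear in [4, 7]. Our contributions are a volume estimate that does not halve the radius near the boundary (Lemma 4.1) and the choice of test balls (Lemma 4.2).

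**Result at a glance.** The main theorem of [10] holds with its stated constants. After the short retraction argument, its proof consists of two lemmas and one expectation. We neither use nor claim the intermediate $\epsilon/2$-density statement [10, Theorem 3.3].

## 2. Notations and preliminaries

### 2.1. Basics on manifolds

We write $B_s(p)$ for the open ball of radius $s$ about $p$, and $A^s=\{v:d(v,A)\le s\}$. The *reach* of a closed set $A$ is the supremum of the $s$ such that every point of $A^s$ has a unique nearest point in $A$. The empty set has infinite reach and is at infinite distance from every point.

Throughout, $\mathcal M\subseteq\mathbb R^N$ is a compact differentiable submanifold of dimension $k\ge1$, whose boundary $\partial\mathcal M$ may be empty. Tangent spaces are regarded as linear subspaces of $\mathbb R^N$. The uniform probability measure is $\mu(B)=\operatorname{vol}(\mathcal M\cap B)/\operatorname{vol}(\mathcal M)$. As in [10], we fix $\delta>0$ such that

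$$\delta<\min\{\operatorname{reach}(\mathcal M),\operatorname{reach}(\partial\mathcal M)\}\tag{2.1}$$

and, for each $p\in\mathcal M$,

$$\text{orthogonal projection to }T_p\mathcal M\text{ maps }\mathcal M\cap B_\delta(p)\text{ diffeomorphically onto its image.}\tag{2.2}$$

The nearest-point map onto $\mathcal M$ is denoted by $\pi$.

Let $A$ be $\mathcal M$ or $\partial\mathcal M$, and let $a\in A$. The *normal cone* $\operatorname{Nor}(A,a)$ is the linear space $(T_aA)^\perp$, with one exception. For $a\in\partial\mathcal M$, the cone $\operatorname{Nor}(\mathcal M,a)$ is the closed half of $(T_a\partial\mathcal M)^\perp$ on which the inner product with the inward normal is nonpositive.

We use three facts from Federer [3, Theorem 4.8]. The nearest-point map onto $A$ is continuous on $A^\delta$. If $a$ is the point of $A$ nearest to $v$, then $v-a\in\operatorname{Nor}(A,a)$. Finally, an open ball of radius $\delta$ that touches $A$ from a normal direction misses $A$; that is,

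$$\langle z-a,w\rangle\le\frac{\|w\|\,\|z-a\|^2}{2\delta}\qquad\text{for }a,z\in A,\ w\in\operatorname{Nor}(A,a).\tag{2.3}$$

Taking $w$ to be the component of $z-a$ orthogonal to $T_a\mathcal M$ gives

$$d(z-a,T_a\mathcal M)\le\frac{\|z-a\|^2}{2\delta}\qquad\text{for }a,z\in\mathcal M.\tag{2.4}$$

Expanding $\|(z-a)+(a-v)\|^2$ and applying (2.3) gives, for $a,z\in A$,

$$\|z-v\|^2\le\Big(1+\frac r\delta\Big)\|z-a\|^2+r^2\qquad\text{if }a-v\in\operatorname{Nor}(A,a)\text{ and }\|a-v\|\le r.\tag{2.5}$$

### 2.2. Volume of a hyperspherical cap

Let $B^k_x$ be a $k$-dimensional ball of radius $x$, and let $I$ be the regularized incomplete beta function. The sample size in [10] is expressed through

$$\beta(x)=\frac{\operatorname{vol}(\mathcal M)}{\frac{\cos^k\theta}{2^{k+1}}\,I_{1-\frac{x^2\cos^2\theta}{16\delta^2}}\big(\frac{k+1}2,\frac12\big)\operatorname{vol}(B^k_x)},\qquad\theta=\arcsin\frac{x}{4\delta}.$$

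For $0\le a<1$, integration over $y_1$ shows that the cap $\{y\in\mathbb R^k:\|y\|<R,\ y_1>aR\}$ has volume $\frac12I_{1-a^2}\big(\frac{k+1}2,\frac12\big)\operatorname{vol}(B^k_R)$; see [5]. Taking $R=\frac x2\cos\theta$ and $a=R/(2\delta)$, we obtain

$$\beta(x)=\frac{\operatorname{vol}(\mathcal M)}{\operatorname{vol}(C_x)},\qquad C_x=\Big\{y\in\mathbb R^k:\|y\|<R,\ y_1>\frac{R^2}{2\delta}\Big\}.\tag{2.6}$$

## 3. The main results

Fix $\epsilon\in(0,\delta/2)$. For a finite sample $\overline x\subseteq\mathcal M$, put $U=\bigcup_{x\in\overline x}B_\epsilon(x)$.

**Theorem 3.1** (stated in [10, Theorem 3.1]). *Let $\gamma\in(0,1)$, and let $\overline x$ consist of $n$ independent points with law $\mu$, where*

$$n>\beta(\epsilon)\Big(\ln\beta\big(\tfrac\epsilon2\big)+\ln\tfrac1\gamma\Big).$$

*Then, with probability greater than $1-\gamma$, the manifold $\mathcal M$ is a deformation retract of $U$, and so has the same homology as $U$.*

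We split the theorem into a deterministic and a probabilistic statement. Both use the radius

$$r=0.268\,\epsilon,$$

whose coefficient is $2-\sqrt3$ rounded up.

**Theorem 3.2** (cf. [2, Theorem 3]). *If $\overline x\subseteq\mathcal M$ and $\mathcal M^r\subseteq U$, then $\mathcal M$ is a strong deformation retract of $U$.*

**Theorem 3.3.** *If $\overline x$ consists of $n$ independent points with law $\mu$, then*

$$\mathbb P(\mathcal M^r\not\subseteq U)\le\beta(\epsilon/2)\,e^{-n/\beta(\epsilon)}.$$

The hypothesis on $n$ in Theorem 3.1 says precisely that this bound is less than $\gamma$. Hence Theorems 3.2 and 3.3 imply Theorem 3.1.

**Example 3.4.** Let $\mathcal M\subset\mathbb R^3$ be a cylindrical surface of radius $2$ and height $3$. Its reach is $2$, the reach of its boundary is $3/2$, and $\delta=1$ is admissible. For $\epsilon=0.49$ and $\gamma=0.1$ we have $\beta(\epsilon)\approx480$ and $\beta(\epsilon/2)\approx1741$. Theorem 3.1 asks for about $4{,}700$ points, whereas (1.1) asks for about $83{,}000$.

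## 4. Proofs of the main results

All statements are invariant under scaling, so we take $\delta=1$. Then

$$\epsilon<\tfrac12,\qquad r<0.134,\qquad\epsilon>3.73\,r.$$

We first prove Theorem 3.2. Lemmas 4.1 and 4.2 then lead to Theorem 3.3.

*Proof of Theorem 3.2.* Since $\pi$ is continuous on $U$ and fixes $\mathcal M$, it suffices to show that $U$ contains the segment from each $y\in U$ to $p=\pi(y)$. The homotopy is then $(y,t)\mapsto(1-t)y+t\pi(y)$.

Assume $y\ne p$, and choose $x\in\overline x$ with $y\in B_\epsilon(x)$. Write $y=p+\ell u$ with $\|u\|=1$ and $0<\ell<\epsilon$, and put $h=\langle x-p,u\rangle$. Then $h\le\|x-p\|<2\epsilon<1$. The line $p+\mathbb Ru$ meets $B_\epsilon(x)$, so (2.3) and Pythagoras' theorem give

$$2h\le\|x-p\|^2<h^2+\epsilon^2.$$

Thus $(1-h)^2>1-\epsilon^2$, and

$$h<1-\sqrt{1-\epsilon^2}=\frac{\epsilon^2}{1+\sqrt{1-\epsilon^2}}<(2-\sqrt3)\,\epsilon<r.$$

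The distance from $p+tu$ to $x$ increases for $t\ge h$. Therefore $p+tu\in B_\epsilon(x)$ whenever $r\le t\le\ell$. For $0\le t\le r$, we have $p+tu\in\mathcal M^r\subseteq U$. ∎

The next bound appears in [10, Lemma 4.8] for balls of radius $x$. We need it for balls of little more than half that radius.

**Lemma 4.1.** *Let $0<x<\frac12$ and $s=0.536\,x$. Then $\mu(B_s(p))\ge1/\beta(x)$ for every $p\in\mathcal M$.*

*Proof.* Place $p$ at the origin. Let $\varphi$ be the orthogonal projection onto $T=T_p\mathcal M$, and let $D=\{z\in\mathcal M:\|z\|\le s\}$. Since $s<0.268$, (2.4) gives

$$\|\varphi(z)\|\ge\|z\|\sqrt{1-s^2/4}\ge0.99\,\|z\|\qquad\text{for }z\in D.\tag{4.1}$$

We first find $u\in T$, with $0.99\le\|u\|\le1$, such that

$$\langle z,u\rangle\le\tfrac12\|z\|^2\qquad\text{for }z\in D\cap\partial\mathcal M.\tag{4.2}$$

Let $d=d(p,\partial\mathcal M)$. If $d>s$, any unit vector in $T$ works. If $d=0$, the inward unit normal works, by (2.3) for $\partial\mathcal M$. Otherwise let $b$ be the point of $\partial\mathcal M$ nearest to $p$, and take $u=-\varphi(b)/d$. Its norm is as required by (4.1), and $\|u+b/d\|\le d/2$ by (2.4). For $z\in D\cap\partial\mathcal M$, (2.3) for $\partial\mathcal M$ at $b$ gives $\langle z-b,-b/d\rangle\le\frac12(\|z\|+d)^2$. Hence

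$$\langle z,u\rangle\le\tfrac12(\|z\|+d)^2-d+\tfrac12d\|z\|\le\tfrac12\|z\|^2-d(1-2s),$$

which proves (4.2).

Now consider

$$K=\{y\in T:\ \|y\|<0.99\,s,\ \ \langle y,u\rangle>0.55\,\|y\|^2\}.$$

This is an intersection of two open balls, so it is connected. The set $K\cap\varphi(D)$ has three properties.

- It is closed in $K$, because $D$ is compact.
- It is nonempty. There is a curve in $\mathcal M$ leaving $p$ with velocity $u$, and its projection $tu+o(t)$ lies in $K$ for small $t>0$.
- It is open. If $z\in D$ and $\varphi(z)\in K$, then (4.1) gives $\|z\|<s$ and $\langle z,u\rangle=\langle\varphi(z),u\rangle>\frac12\|z\|^2$. So $z\notin\partial\mathcal M$ by (4.2), and $\varphi(D)$ contains a neighborhood of $\varphi(z)$ in $T$ by (2.2).

Therefore $K\subseteq\varphi(D)$. The preimages have norm less than $s$, and $\varphi$ does not increase volume, so $\operatorname{vol}(\mathcal M\cap B_s(p))\ge\operatorname{vol}(K)$.

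By (2.6), it remains to fit a copy of $C_x$ inside $K$. Choose orthonormal coordinates on $T$ with $e_1=u/\|u\|$. Since $0.99<\cos\theta\le1$, the radius $R$ of $C_x$ lies between $0.92\,s$ and $0.94\,s$. Also $0.05\,s>0.18\,s^2$. So every $y\in C_x+0.05\,s\,e_1$ satisfies $\|y\|<0.99\,s$ and

$$\langle y,u\rangle>0.99\big(\tfrac12R^2+0.05\,s\big)>0.99\,(0.42+0.18)\,s^2>0.55\,\|y\|^2.$$

Thus $y\in K$. ∎

We now define the test balls. For $q\in\mathcal M$, let

$$c(q)=\begin{cases}\text{the point of }\partial\mathcal M\text{ nearest to }q,&\text{if }d(q,\partial\mathcal M)<r,\\ q,&\text{otherwise,}\end{cases}\qquad S(q)=\mathcal M\cap B_{2r}(c(q)).$$

**Lemma 4.2.** *Let $v\in\mathcal M^r$ and $p=\pi(v)$. Then $S(q)\subseteq B_\epsilon(v)$ for every $q\in\mathcal M\cap B_r(p)$.*

*Proof.* Write $c=c(q)$, and let $z\in S(q)$.

Suppose first that $p\in\partial\mathcal M$. Then $c$ is the point of $\partial\mathcal M$ nearest to $q$. By (2.3) for $\partial\mathcal M$ at $c$,

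$$\|p-c\|^2=\langle p-c,q-c\rangle+\langle p-c,p-q\rangle\le\tfrac r2\|p-c\|^2+r\|p-c\|,$$

so $\|p-c\|<1.1\,r$. Since $p-v$ is orthogonal to $T_p\partial\mathcal M$, (2.5) for $\partial\mathcal M$ at $p$ gives

$$\|c-v\|^2\le(1.134\cdot1.1^2+1)\,r^2<(1.6\,r)^2.$$

Hence $\|z-v\|<3.6\,r<\epsilon$.

Suppose next that $p\notin\partial\mathcal M$. We claim that $\|z-q\|<2.36\,r$, which is clear if $c=q$. If $c\ne q$, then $q-c$ is orthogonal to $T_c\partial\mathcal M$, so one of $\pm(q-c)$ lies in $\operatorname{Nor}(\mathcal M,c)$. It cannot be $q-c$, since (2.3) would then give $\|q-c\|^2\le\frac12\|q-c\|^3$. So it is $c-q$, and (2.5) for $\mathcal M$ at $c$ proves the claim:

$$\|z-q\|^2\le(1.134\cdot2^2+1)\,r^2<(2.36\,r)^2.$$

It follows that $\|z-p\|<3.36\,r$. Since $p-v$ is orthogonal to $T_p\mathcal M$, (2.5) for $\mathcal M$ at $p$ gives

$$\|z-v\|^2\le(1.134\cdot3.36^2+1)\,r^2<(3.72\,r)^2<\epsilon^2.\qquad∎$$

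*Proof of Theorem 3.3.* Let $E=\{q\in\mathcal M:S(q)\cap\overline x=\emptyset\}$. Lemma 4.1 with $x=\epsilon$ gives $\mu(S(q))\ge1/\beta(\epsilon)$ for every $q$. The map $c$ is Borel, being continuous on each of the two sets in its definition. By Fubini's theorem,

$$\mathbb E\,\mu(E)=\int_{\mathcal M}\big(1-\mu(S(q))\big)^n\,d\mu(q)\le e^{-n/\beta(\epsilon)}.$$

If some $v\in\mathcal M^r$ lies outside $U$, then $B_\epsilon(v)$ contains no sample point. Lemma 4.2 then gives $E\supseteq\mathcal M\cap B_r(\pi(v))$, and Lemma 4.1 with $x=\epsilon/2$ gives $\mu(E)\ge1/\beta(\epsilon/2)$. By Markov's inequality, this has probability at most $\beta(\epsilon/2)\,e^{-n/\beta(\epsilon)}$. ∎

This completes the proof of Theorem 3.1.

## 5. Discussions

First, Lemma 4.2 is needed only to reach the full range $\epsilon<\delta/2$. If $\epsilon\le\delta/3$, the proof of Theorem 3.2 gives $h<0.172\,\epsilon$, so it is enough for $U$ to contain $\mathcal M^{0.172\epsilon}$. Since $2r+r+0.172\,\epsilon<\epsilon$, one may then take $c(q)=q$ everywhere and replace Lemma 4.2 by the triangle inequality.

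Second, the sampling law enters only through the probability that a test ball contains no sample point. If the law has density at least $a>0$ with respect to $\mu$, the same proof gives Theorem 3.1 with the threshold divided by $a$.
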